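\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Stability of Uncoordinated Nesterov Dynamics Characterizes Weighted Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the $N$-player games in which Nesterov's accelerated gradient dynamics (NAGD) remain stable when the players do not share their parameters. For common parameters, Paek showed that NAGD solves a quadratic game whenever the pseudo-gradient matrix is diagonalizable with nonnegative spectrum. This condition holds on an open set of games that have no potential.

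We prove that without coordination a potential is necessary. Actions are scalar and the interaction graph is strongly connected. In a quadratic game, NAGD is bounded for all individual step sizes and dampings $r_i/t$, $r_i\ge3$, if and only if the game has a convex weighted potential. Our main theorem concerns nonlinear games. Let each player add an arbitrarily small, nonnegative, vanishing term to the damping $3/t$. A nondegenerate equilibrium is robustly asymptotically stable under these perturbations if and only if, on a whole neighborhood, the game has a weighted potential that the equilibrium minimizes. The equivalence is global for strongly monotone games, and it also holds for uncoordinated momentum restarts. An analytic game with one robustly stable nondegenerate equilibrium is a weighted potential game everywhere.
\end{abstract}

\section{Introduction}
Su, Boyd, and Cand\`es \cite{su} identified the small-step limit of Nesterov's accelerated method \cite{nesterov} as
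\begin{equation}
\ddot x(t)+\frac3t\dot x(t)+F(x(t))=0, \label{eq:ode}
\end{equation}
where $F$ is the gradient of the objective. In a game, $F$ becomes the pseudo-gradient, and the energy that controls \eqref{eq:ode} is lost unless the game has a potential \cite{ms}. It is natural to ask whether momentum really needs a potential, or whether only the usual proofs do.

For quadratic games, $F(x)=Gx$, Paek \cite{paek} proved that \eqref{eq:ode} has exponentially growing solutions if $G$ has an eigenvalue outside $\R_{\ge0}$, and converges if $G$ is diagonalizable with spectrum in $\R_{\ge0}$. This suggests that a real spectrum can replace the potential. The modal decomposition behind the result, however, requires all players to use the same damping at all times. This paper drops that requirement. The games that remain are exactly the weighted potential games, in the nonlinear case as well as the quadratic one.

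\subsection{Contributions}
We prove two converse theorems for games with a strongly connected interaction graph.

First, a quadratic game has bounded NAGD trajectories for all individual step sizes and dampings $r_i/t$ if and only if it has a convex weighted potential (Theorem~\ref{thm:quad}). The same argument identifies all matrices $G$ for which $\ddot x+C\dot x+DGx=0$ is asymptotically stable for all positive diagonal $C,D$ (Corollary~\ref{cor:hb}).

Second, and mainly, a nondegenerate equilibrium of a smooth game withstands small individual increases of the damping $3/t$ if and only if it minimizes a local weighted potential (Theorem~\ref{thm:local}). No test on finitely many derivatives at the equilibrium can guarantee this, since a non-potential term of any order destroys it. Theorem~\ref{thm:global} is the global version, and Corollary~\ref{cor:restart} covers restarts.

In both cases sufficiency is a classical energy argument, and the new part is necessity. The nonlinear proof rests on the fact that the undamped dynamics preserve volume. As a result, a bounded reachable set is also invariant under the motion of any coalition, forward or backward in time, with the other players frozen. Short loops built from these motions yield differential identities on the boundary of the set, and the identities integrate to a potential.

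\subsection{Related Work}
Besides \cite{paek}, the closest results are those of Ochoa, Poveda, and Abdelgalil. In \cite{oap}, instability of \eqref{eq:ode} is proved for a class of linear non-conservative fields, and the nonlinear case is left open. In \cite{op}, an example shows that uncoordinated restarts slow convergence, and a synchronization mechanism is designed. Those restarts also reset the clock, so the damping stays bounded below. With enough damping, some non-potential games are solved by inertial dynamics \cite{am,op}. Our results concern damping that may be small, as it eventually is in \eqref{eq:ode}. Spectral analyses of momentum in games \cite{azizian} assume common parameters.

Weighted potentials were introduced by Monderer and Shapley \cite{ms}, who tested for potentials with closed paths of unilateral moves. Ewerhart \cite{ewerhart} showed that an ordinal potential imposes sign and cycle conditions on the Jacobian at an equilibrium. An ordinal potential does not suffice here (Section~\ref{sec:ordinal}).

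That damping can destabilize a non-conservative system is Ziegler's paradox; see \cite{kv}, where the perturbation theory behind our Lemma~\ref{lem:exp} is surveyed. Sufficient conditions for second-order stability under diagonal scaling appear in \cite{kushel}. The polynomial used in Lemma~\ref{lem:sym} is a Rayleigh difference, an object linked to Hermitian determinantal representations in \cite{av}. Converse passivity and negative imaginary theorems \cite{kvds,kzl} also deduce an energy structure from robust stability, but against a full class of feedback systems. Our perturbations are only friction coefficients. Reversing a recurrent drift and enlarging the set of available vector fields are standard devices of geometric control \cite{jurdjevic}. Obtaining a potential from the existence of unreachable states goes back to Carath\'eodory \cite{cara}. To our knowledge, the characterizations below are new.

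\subsection{Organization}
Section~\ref{sec:prelim} defines the games and dynamics. Section~\ref{sec:tools} collects the lemmas, and Section~\ref{sec:main} proves the theorems. Examples follow in Section~\ref{sec:ex} and open questions in Section~\ref{sec:concl}. Two longer proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
We write $\sigma(A)$ and $\N(A)$ for the spectrum and kernel of a matrix, $e_i$ for the coordinate vectors, and $\ii=\sqrt{-1}$. A matrix $A$ is \emph{irreducible} if the directed graph with an edge $i\to j$ whenever $i\ne j$ and $A_{ij}\ne0$ is strongly connected.

\subsection{Smooth Games and Weighted Potentials}
There are $N\ge2$ players. Player $i$ chooses $x_i\in\R$ and has a $C^3$ cost $J_i$ on an open set $\Omega\subset\R^N$. The pseudo-gradient and its Jacobian are
\[
F_i=\partial_iJ_i,\qquad G_{ij}(x)=\partial_jF_i(x).
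\]
An \emph{equilibrium} is a zero $x^\star$ of $F$, and \emph{gradient play} is the flow $\dot x=-F(x)$. Irreducibility of $G$ means that each player affects every other, possibly through intermediaries. For a quadratic game we place an equilibrium at the origin, so that $F(x)=Gx$.

\begin{definition}[Weighted potential]
A function $\Phi$ is a weighted potential on an open set if $\partial_i\Phi=w_iF_i$ there, for constants $w_1,\dots,w_N>0$.
\end{definition}

On a convex open set, such a $\Phi$ exists if and only if $WG(x)$ is symmetric for all $x$, where $W=\diag(w_i)$ is constant.

\subsection{Uncoordinated NAGD Dynamics}
Each player runs
\begin{equation}
\ddot x_i+\gamma_i(t)\dot x_i+\eta_iF_i(x)=0,\qquad t\ge t_0\ge1. \label{eq:unc}
\end{equation}
For quadratic games we take $\gamma_i=r_i/t$ with constants $r_i\ge3$, and step sizes $\eta_i>0$. With $R=\diag(r_i)$ and $D=\diag(\eta_i)$, this reads
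\begin{equation}
\ddot x+\frac1tR\dot x+DGx=0. \label{eq:lin}
\end{equation}

For nonlinear games we fix any $\varepsilon>0$, set $\eta_i=1$, and take
\begin{equation}
\gamma_i(t)=\frac3t+u_i(t),\quad 0\le u_i\le\varepsilon,\quad \lim_{t\to\infty}u_i(t)=0, \label{eq:sched}
\end{equation}
with $u_i$ piecewise constant. Other fixed step sizes can be absorbed into $F$. An \emph{admissible trajectory} is a forward maximal solution $\zeta=(x,v)$, $v=\dot x$, for some $t_0\ge1$ and some schedule \eqref{eq:sched}. An open set $O\subset\Omega\times\R^N$ is \emph{confined} if all admissible trajectories starting in $O$ stay in one compact subset of $\Omega\times\R^N$.

\section{Modal Exponents and Invariant Sets}
\label{sec:tools}

The first two subsections concern \eqref{eq:lin}. The others concern nonlinear games and do not depend on the first two.

\subsection{Modal Exponents}
Unequal dampings couple the Bessel modes of \cite{paek}, but an analogue of the Hankel expansion survives.

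\begin{lemma}[Modal exponent]
\label{lem:exp}
Let $\lambda>0$ be a simple eigenvalue of $DG$ with spectral projector $\Pi$, and let $\beta=-\frac12\tr(R\Pi)$. If $\beta>0$, some solution of \eqref{eq:lin} is not $o(t^\beta)$, and hence is unbounded.
\end{lemma}
\begin{proof}
Put $\mu_n=\beta-n$, let $a_0$ be an eigenvector for $\lambda$, and let $a_{-1}=0$. The series $e^{\ii\sqrt\lambda t}\sum_{n\ge0}a_nt^{\mu_n}$ solves \eqref{eq:lin} formally if, for $n\ge1$,
\begin{multline*}
(\lambda-DG)a_n=\ii\sqrt\lambda\,(2\mu_{n-1}+R)a_{n-1}\\
+\mu_{n-2}(\mu_{n-2}-1+R)a_{n-2}.
\end{multline*}
This is solvable when $\Pi$ annihilates the right side. We have $\Pi(2\mu+R)a_0=2(\mu-\beta)a_0$. So the condition holds for $n=1$, and for $n\ge2$ it is met by adding a multiple of $a_0$ to $a_{n-1}$. Truncation gives, for any $q$, a function $\tilde x$ with $\|\tilde x\|\sim\|a_0\|t^\beta$ that solves \eqref{eq:lin} up to an error $O(t^{-q})$.

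Suppose all solutions are $o(t^\beta)$. So are their derivatives, by the mean value theorem on $[t,t+1]$ and the identity $(t^{r_i}\dot x_i)'=-t^{r_i}(DGx)_i$. Thus the fundamental matrix $\Psi$ is $o(t^\beta)$. Since $\det\Psi$ is a nonzero multiple of $t^{-\tr R}$, the inverse $\Psi^{-1}$ grows at most polynomially. For large $q$, variation of constants gives $(\tilde x,\dot{\tilde x})=\Psi(t)\,O(1)=o(t^\beta)$, a contradiction.
\end{proof}

\subsection{From Modal Signs to Symmetry}
Let $p(z)=p_G(z)=\det(\diag(z)-G)$. Consider two properties of $G$.
\begin{enumerate}
\item[(P1)] $\sigma(DG)\subset\R_{\ge0}$ for every positive diagonal $D$.
\item[(P2)] $\partial_ip(z)\,\partial_jp(z)\ge0$ for all $i,j$ at every zero $z\in\R_{>0}^N$ of $p$.
\end{enumerate}

\begin{lemma}[Negative modal weight]
\label{lem:neg}
If (P2) fails, then for some positive diagonal $D$, the number $1$ is a simple eigenvalue of $DG$ whose projector has a negative diagonal entry.
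\end{lemma}
\begin{proof}
Near a zero violating (P2), the set $\{p=0\}$ is a smooth hypersurface. If $z\cdot\nabla p$ vanished on this piece, the radial field would be tangent to it, and $p$ would vanish on a segment of a ray. This is impossible, because $s\mapsto p(sz)$ has leading coefficient $\prod_kz_k$. So there is a violating zero with $z\cdot\nabla p(z)\ne0$.

Take $D=\diag(z)^{-1}$. Then $\det(sI-DG)=p(sz)\det D$ has a simple root at $s=1$. The $k$th diagonal entry of $(sI-DG)^{-1}$ is $z_k\partial_kp(sz)/p(sz)$. Hence $\Pi_{kk}=z_k\partial_kp(z)/(z\cdot\nabla p(z))$, and two of these numbers have opposite signs.
\end{proof}

\begin{lemma}[Symmetrization]
\label{lem:sym}
If $G$ is irreducible and satisfies (P1) and (P2), then $WG$ is symmetric positive semidefinite for some positive diagonal $W$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:sym}.
\end{proof}

\subsection{Traps and Coalition Flows}
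For the rest of this section, \emph{assume that $G(x)$ is irreducible for all $x\in\Omega$}. Then $\nabla F_i$ never vanishes, so
\[
\Omega^\circ=\{x\in\Omega:F_i(x)\ne0\text{ for all }i\}
\]
is open and dense in $\Omega$.

A vector $\nu$ is a \emph{normal} to a compact set $K$ at $y\in K$ if, for some constant $C$,
\begin{equation}
\nu\cdot(y'-y)\le C\|y'-y\|^2\quad\text{for all }y'\in K. \label{eq:normal}
\end{equation}
We use the Bony--Brezis theorem \cite{bony,brezis}: $K$ is forward invariant under a $C^1$ vector field $Y$ defined near $K$ if and only if $\nu\cdot Y(y)\le0$ for every $y\in K$ and every normal $\nu$ at $y$. Hence the fields that leave $K$ forward invariant form a convex cone. Moreover, $Y$ lies in this cone if each $y\in K$ is the start of a curve in $K$ with initial velocity $Y(y)$.

\begin{lemma}[Time reversal]
\label{lem:rev}
Let $K$ be compact and equal to the closure of its interior. If $K$ is forward invariant under a divergence-free $C^1$ field, it is also backward invariant.
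\end{lemma}
\begin{proof}
The time-$t$ map $\varphi_t$, $t>0$, sends $K$ into itself and preserves volume. The open set $\operatorname{int}K\setminus\varphi_t(K)$ therefore has measure zero, so it is empty. Taking closures gives $\varphi_t(K)=K$.
\end{proof}

For a coalition $S\subset\{1,\dots,N\}$, let $\Sigma_S$ be the set of states with $v_j=0$ for all $j\notin S$. On $\Sigma_S$ define the field $X_S$ by
\[
\dot x_i=v_i,\quad \dot v_i=-F_i(x)\qquad(i\in S),
\]
with the other coordinates fixed. Write $X$ for the field of the grand coalition, which is the undamped dynamics. Let $P_i$ be the map that sets $v_i$ to zero.

\begin{definition}[Trap]
A trap is a compact set $K\subset\Omega\times\R^N$ that is the closure of its interior, is forward invariant under $X$, and satisfies $P_iK\subset K$ for all $i$. Its rest section is $K_0=\{x:(x,0)\in K\}$.
\end{definition}

\begin{lemma}[Coalition flows]
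\label{lem:coal}
Let $K$ be compact and invariant under the forward flow of $X$ and under every $P_i$.
\begin{enumerate}
\item[(i)] Each $K\cap\Sigma_S$ is forward invariant under $X_S$, and $K_0$ is forward invariant under each field $-F_ie_i$.
\item[(ii)] If $K$ is a trap, then $K\cap\Sigma_S$ is also backward invariant under $X_S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P=\prod_{j\notin S}P_j$, so that $K\cap\Sigma_S=PK$.

(i) Apply $P$ to the $X$-trajectory from $\zeta\in PK$. The result is a curve in $PK$ with initial velocity $X_S(\zeta)$. Next, for $y\in K_0$, follow $X_{\{i\}}$ from $(y,0)$ for time $\sqrt{2s}$ and apply $P_i$. This gives a curve $y-sF_i(y)e_i+O(s^2)$ in $K_0$.

(ii) The projection $P$ is an open map onto $\Sigma_S$, so $PK$ is the closure of its interior in $\Sigma_S$. The field $X_S$ is divergence-free there, and Lemma~\ref{lem:rev} applies.
\end{proof}

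\subsection{Balanced Points}
\begin{definition}[Balanced point]
A point $y\in\Omega$ is balanced if there is a nonzero weight $w\in\R_{\ge0}^N$ such that the functions $\omega_{ij}(x)=w_jG_{ji}(x)-w_iG_{ij}(x)$ satisfy
\begin{equation}
\omega_{ij}(y)=0,\qquad F(y)\cdot\nabla\omega_{ij}(y)=0 \label{eq:bal}
\end{equation}
for all $i,j$. The set of balanced points is $\B$.
\end{definition}

The set $\B$ is closed in $\Omega$, because $w$ can be normalized to lie in a simplex. The next lemma is the central step.

\begin{lemma}[Boundaries are balanced]
\label{lem:loop}
Every trap satisfies $\partial K_0\cap\Omega^\circ\subset\B$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:loop}.
\end{proof}

The weight may depend on the point. The second identity in \eqref{eq:bal} is what removes this dependence.

\begin{lemma}[Conservation of the weight]
\label{lem:weight}
At a balanced point the weight is positive, and it is unique once we set $w_1=1$. On any open subset of $\B$, this normalized weight is $C^1$ and constant along gradient play.
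\end{lemma}
\begin{proof}
If $w_i>0$ and $G_{ij}(y)\ne0$, then $\omega_{ij}(y)=0$ forces $w_j>0$ and $G_{ji}(y)\ne0$. By irreducibility all weights are positive, and they are determined by $w_j/w_i=G_{ij}/G_{ji}$ along the edges of a spanning tree. These edges persist near $y$, so the weight is $C^1$. On each edge,
\[
F\cdot\nabla\frac{G_{ij}}{G_{ji}}
=\frac{G_{ji}\,F\cdot\nabla G_{ij}-G_{ij}\,F\cdot\nabla G_{ji}}{G_{ji}^2}=0,
\]
because \eqref{eq:bal} says that $(G_{ij},F\cdot\nabla G_{ij})$ is proportional to $(G_{ji},F\cdot\nabla G_{ji})$.
\end{proof}

\subsection{Reachable Sets}
Letting $t_0\to\infty$ in \eqref{eq:unc} leads to the control system
\begin{equation}
\dot x=v,\quad \dot v_i=-F_i(x)-u_iv_i,\quad 0\le u_i\le\varepsilon', \label{eq:ctrl}
\end{equation}
with piecewise constant controls and $0<\varepsilon'\le\varepsilon$.

\begin{lemma}[Reachable sets are traps]
\label{lem:reach}
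If $O$ is confined, the closure $K$ of the set reachable from $O$ by \eqref{eq:ctrl} is a trap.
\end{lemma}
\begin{proof}
On a bounded time interval, a solution of \eqref{eq:ctrl} is a uniform limit of time-shifted admissible trajectories with $t_0\to\infty$. Hence $K$ is a compact subset of $\Omega\times\R^N$. The reachable set is open, so $K$ is the closure of its interior. It is forward invariant under $X$ and under $X-\varepsilon'v_i\partial_{v_i}$. By Lemma~\ref{lem:rev} it is forward invariant under $-X$, and therefore under the sum $-\varepsilon'v_i\partial_{v_i}$. The flow of this last field converges to $P_i$.
\end{proof}

\begin{lemma}[Convergence forces balance]
\label{lem:conv}
Let $V\subset\Omega$ be open and $\delta>0$. Suppose that $V\times\{\|v\|<\delta\}$ is confined and that $v(t)\to0$ along every admissible trajectory starting there. Then $V\subset\B$.
\end{lemma}
\begin{proof}
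Otherwise $(V\cap\Omega^\circ)\setminus\B$ contains an open ball $B$. By Lemma~\ref{lem:loop}, a rest section of a trap that meets $B$ must contain $B$. Let
\[
O=\{(x,v):x\in B,\ \|v\|<\delta,\ v_i\ne0\text{ for all }i\}.
\]
Following $X$ for a short time from rest at the center of $B$ leads to a state $\zeta_0\in O$. Every trap that meets $O$ has a rest section meeting $B$, and so contains $\zeta_0$.

\emph{Step 1: for every $\varepsilon'$, system \eqref{eq:ctrl} steers each $\zeta=(x,v)\in O$ arbitrarily close to $\zeta_0$.} Apply a constant control $u$ on $[0,\tau]$ and a constant control $u'$ on $[\tau,2\tau]$, both in $(0,\varepsilon')^N$. The differential of the endpoint in $(u,u')$ is
\begin{align*}
dv_i&=-\tau v_i(du_i+du_i')+O(\tau^2),\\
dx_i&=-\tfrac12\tau^2v_i(3\,du_i+du_i')+O(\tau^3).
\end{align*}
It is invertible for small $\tau$. So $\zeta$ can be steered to every point of some nonempty open set $O'\subset O$. By Lemma~\ref{lem:reach}, the closure of the set reachable from $O'$ is a trap. It meets $O$, so it contains $\zeta_0$.

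\emph{Step 2: a trajectory that does not converge.} Let $Q\subset O$ be a closed ball centered at $\zeta_0$, and take $\varepsilon'=\varepsilon/n$. Each $\zeta\in Q$ is steered into $\operatorname{int}Q$ in positive time by some control. By continuous dependence, the same control works for all states near $\zeta$, even with the damping $3/t$ added, if it is started late enough. By compactness there are finitely many controls bounded by $\varepsilon/n$, and a time $T_n$, such that any state in $Q$ at any time $t\ge T_n$ is returned to $Q$ by one of them.

We may assume $1\le T_n\uparrow\infty$. Start in $Q$ at time $T_1$. At each return time $t$, use the family with the largest $n$ such that $T_n\le t$. The resulting schedule satisfies \eqref{eq:sched}, and the trajectory visits $Q$ at arbitrarily late times. Since $v\ne0$ on $Q$, this contradicts $v(t)\to0$.
\end{proof}

\section{Main Results}
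\label{sec:main}

\begin{definition}[Robust stability]
An equilibrium $x^\star$ is \emph{robustly stable} if every neighborhood $U$ of $(x^\star,0)$ contains a neighborhood from which all admissible trajectories stay in $U$. It is \emph{robustly asymptotically stable} if, in addition, all admissible trajectories from some neighborhood converge to $(x^\star,0)$.
\end{definition}

The neighborhoods may not depend on the schedule or on $t_0$. No uniform rate of convergence is required.

\subsection{Quadratic Games}
\begin{theorem}[Constant parameters]
\label{thm:quad}
For irreducible $G$, the following are equivalent.
\begin{enumerate}
\item[(a)] For all $\eta_i>0$ and $r_i\ge3$, every solution of \eqref{eq:lin} is bounded.
\item[(b)] For all $\eta_i>0$ and $r_i\ge3$, every solution converges to a point of $\N(G)$, with $\|\dot x\|+\operatorname{dist}(x,\N(G))=O(t^{-3/2})$.
\item[(c)] The game has a convex weighted potential: $WG=(WG)^\top\succeq0$ for a positive diagonal $W$.
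\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (b) implies (a). Assume (a). For $R=3I$, an eigenvalue of $DG$ outside $\R_{\ge0}$ produces exponential growth \cite[Thm.~3(a)]{paek}, so (P1) holds. If (P2) failed, Lemma~\ref{lem:neg} would give a projector with $\Pi_{kk}<0$. A large $r_k$ then makes $\tr(R\Pi)<0$, and Lemma~\ref{lem:exp} gives an unbounded solution. So (P2) holds, and Lemma~\ref{lem:sym} yields (c).

Assume (c). Use the inner product $\langle a,b\rangle=a^\top WD^{-1}b$, with norm $|\cdot|$, and let $x_\perp$ be the component of $x$ orthogonal to $\N(G)$. Set
\[
E=\tfrac12|\dot x|^2+\tfrac12x^\top WGx,\qquad H=E+\frac3{2t}\langle x_\perp,\dot x\rangle.
\]
Since $|x_\perp|^2=O(E)$, we have $H=E(1+O(1/t))$ and
\begin{align*}
\dot H&\le-\frac3t|\dot x|^2+\frac3{2t}\bigl(|\dot x|^2-x^\top WGx\bigr)+O(E/t^2)\\
&=\bigl(-3/t+O(t^{-2})\bigr)H
\end{align*}
for large $t$. Thus $E=O(t^{-3})$. This gives the rate and makes $\dot x$ integrable, so (b) holds.
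\end{proof}

\begin{corollary}[Heavy-ball dynamics]
\label{cor:hb}
Let $G$ be any real square matrix. The system $\ddot x+C\dot x+DGx=0$ is asymptotically stable for all positive diagonal $C,D$ if and only if, for the principal submatrix $G'$ of each strongly connected component, $WG'$ is symmetric positive definite for some positive diagonal $W$.
\end{corollary}
\begin{proof}
The polynomial $\det(s^2I+sC+DG)$ factors over the components, and a one-point component is trivial. So let $G$ be irreducible. Sufficiency follows from the energy $E$ and LaSalle's principle. Conversely, stability forces $\det G\ne0$, and letting $C\to0$ gives (P1). If (P2) failed, choose $D$ and $R$ as above with $\tr(R\Pi)<0$. For $C=\delta R$, the simple root $s=\ii$ moves to $\ii-\frac\delta2\tr(R\Pi)+O(\delta^2)$, which is unstable for small $\delta>0$. Now apply Lemma~\ref{lem:sym}.
\end{proof}

\subsection{Nonlinear Games}
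\begin{theorem}[Local characterization]
\label{thm:local}
Let $x^\star$ be an equilibrium at which $G(x^\star)$ is irreducible and nonsingular. For every $\varepsilon>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $x^\star$ is robustly asymptotically stable.
\item[(b)] On a neighborhood of $x^\star$, the game has a weighted potential $\Phi$ with $\nabla^2\Phi(x^\star)\succ0$.
\end{enumerate}
If $F$ is real analytic near $x^\star$, these are also equivalent to:
\begin{enumerate}
\item[(c)] $x^\star$ is robustly stable.
\end{enumerate}
\end{theorem}
\begin{proof}
All three statements are local, so we shrink $\Omega$ until $G$ is irreducible on it.

\emph{(b) implies (a).} The energy $E=\Phi(x)-\Phi(x^\star)+\frac12\sum_iw_iv_i^2$ satisfies
\begin{equation}
\dot E=-\sum_iw_i\gamma_iv_i^2\le-\frac3t\sum_iw_iv_i^2. \label{eq:energy}
\end{equation}
Near $(x^\star,0)$, its small sublevel sets are compact invariant neighborhoods that shrink to this point and contain no other equilibrium. This proves robust stability.

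Suppose that $E$ decreases to a positive limit along a trajectory in such a set. We claim that $\liminf_{t\to\infty}\int_t^{t+\ell}\|v\|^2>0$ for each $\ell>0$. If not, then since $\gamma_i\to0$, a sequence of time shifts converges to a trajectory of $X$ with positive energy and $v\equiv0$ on $[0,\ell]$. That would be another equilibrium. By the claim and \eqref{eq:energy}, $E(n)-E(n+1)\ge c/n$ for some $c>0$ and all large $n$. This is impossible, so $E\to0$.

\emph{(a) implies (b).} By Lemma~\ref{lem:conv}, $\B$ contains a neighborhood of $x^\star$. Let $W$ be the diagonal matrix of the weight at $x^\star$, which is positive by Lemma~\ref{lem:weight}. Then $WG(x^\star)$ is symmetric, so $G(x^\star)$ has real eigenvalues. Trajectories of $X$ are limits of admissible ones, so $(x^\star,0)$ is Lyapunov stable for $X$. Linearization then rules out negative eigenvalues. As $G(x^\star)$ is nonsingular, its eigenvalues are positive and $WG(x^\star)\succ0$.

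Gradient play is therefore asymptotically stable at $x^\star$. From each $x$ in a small ball, it converges to $x^\star$ within the interior of $\B$. By Lemma~\ref{lem:weight}, the weight at $x$ equals the weight at $x^\star$. So $WG(x)$ is symmetric on the ball, which gives (b).

\emph{(c) implies (b) for analytic $F$.} The preceding argument used only robust stability and the fact that $\B$ is a neighborhood of $x^\star$. We prove the latter. By (c) and Lemma~\ref{lem:reach}, there are traps whose rest sections are arbitrarily small neighborhoods of $x^\star$. Let $d$ be a vector such that $G(x^\star)d$ has no zero entry. Such vectors are dense. The ray $x^\star+sd$ lies in $\Omega^\circ$ for small $s>0$, and it crosses the boundary of each rest section. By Lemma~\ref{lem:loop}, it contains balanced points with $s=s_n\downarrow0$.

In particular $x^\star\in\B$. Fix a spanning tree of the graph of $G(x^\star)$. Define $w(x)$ by $w_1=1$ and $w_j/w_i=G_{ij}/G_{ji}$ on its edges. On a small ball about $x^\star$, this function is positive and analytic, and $y$ is balanced exactly when \eqref{eq:bal} holds with the constant weight $w(y)$. So within the ball, $\B$ is the common zero set of finitely many analytic functions. They vanish along each of the rays above, and hence on the ball.

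Finally, (a) implies (c) by definition.
\end{proof}

\begin{corollary}[One equilibrium determines the game]
\label{cor:analytic}
If an analytic game on $\R^N$ has a robustly stable equilibrium with irreducible nonsingular Jacobian, then it has a weighted potential on all of $\R^N$.
\end{corollary}
\begin{proof}
The analytic matrix $WG-(WG)^\top$ vanishes on an open set.
\end{proof}

\begin{theorem}[Global characterization]
\label{thm:global}
Let $F$ be strongly monotone on $\R^N$ with equilibrium $x^\star$, and let $G(x)$ be irreducible for all $x$. For every $\varepsilon>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every bounded open set of states is confined, and every admissible trajectory converges to $(x^\star,0)$.
\item[(b)] The game has a weighted potential on $\R^N$.
\end{enumerate}
For (a)$\Rightarrow$(b), strong monotonicity can be replaced by convergence of gradient play to $x^\star$ from every point.
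\end{theorem}
\begin{proof}
Under (a), Lemma~\ref{lem:conv} gives $\B=\R^N$. Gradient play converges to $x^\star$, so the weight is constant by Lemma~\ref{lem:weight}. This is (b).

Under (b), the eigenvalues of $G(x)$ are real, and they are positive by strong monotonicity. Hence $\nabla^2\Phi=WG\succ0$. A strictly convex function with a critical point has compact sublevel sets, so the argument following \eqref{eq:energy} applies globally.
\end{proof}

\subsection{Uncoordinated Restarts}
A \emph{restarted trajectory} follows \eqref{eq:ode} from some $t_0\ge1$, except that at certain times some of the players set their velocities to zero. The gaps between these times have a positive lower bound, which may depend on the trajectory. The clock is not reset.

\begin{corollary}[Restarts]
\label{cor:restart}
Theorems~\ref{thm:local} and~\ref{thm:global} remain true when restarted trajectories replace admissible ones in all definitions.
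\end{corollary}
\begin{proof}
A restart does not increase $E$, and each unit time interval contains a restart-free interval of a fixed length. So the sufficiency proofs carry over. For necessity we need substitutes for Lemma~\ref{lem:reach} and for Step~1 of Lemma~\ref{lem:conv}.

For a subset $A$ of a confined set, let $L(A)$ be the closure of the set reachable from $A$ by the forward flow of $X$ and the maps $P_i$. It is compact and invariant under these operations. Let $K$ be the closure of its interior. Then $K$ is forward invariant under $X$. The set $P_i(\operatorname{int}L(A))$ is open in $\{v_i=0\}$, and $X$ is transverse to this hyperplane on the dense set where $F_i\ne0$. Flowing forward from there produces interior points of $L(A)$ arbitrarily nearby, so $P_iK\subset K$. Thus $K$ is a trap, and it contains $A$ if $A$ is open. This replaces Lemma~\ref{lem:reach}.

For Step~1, let $A=\{(x,v)\}$ with $x\in B$. Then $(x,0)\in L(A)$. By Lemma~\ref{lem:coal}(i) we may follow the fields $-F_ie_i$ in turn for short positive times, so the rest section of $L(A)$ contains an open subset of $B$. Now release the players one at a time. Over $B$, the field $X_{S\cup\{i\}}$ is transverse to $\Sigma_S$. By induction on $S$, the set $L(A)$ has interior points over $B$. Hence $\zeta_0\in K\subset L(A)$.

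Step~2 now uses a single finite family of restart patterns. Ending each with a short restart-free interval keeps the gaps bounded below.
\end{proof}

\begin{remark}[Irreducibility]
Irreducibility cannot be dropped from Theorem~\ref{thm:quad}. The leader--follower game $G=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ has no weighted potential. Yet the leader is $O(t^{-3/2})$, so the follower is an oscillator with integrable forcing and stays bounded.
\end{remark}

\begin{remark}[Vector actions]
If actions are vectors and parameters are chosen per coordinate, the theorems apply with each coordinate treated as a player. Two coordinates of one player receive the same weight whenever that player's cost has a nonzero mixed derivative in them.
\end{remark}

\subsection{Summary}
Table~\ref{tab:sum} compares the results for irreducible games.

\begin{table}[!ht]
\renewcommand{\arraystretch}{1.3}
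\caption{What NAGD Requires of the Game}
\label{tab:sum}
\centering
\begin{tabular}{|p{0.43\linewidth}|p{0.45\linewidth}|}
\hline
\textbf{Setting} & \textbf{Condition}\\
\hline
Quadratic, common parameters \cite{paek} & converges if $G$ is diagonalizable and $\sigma(G)\subset\R_{\ge0}$\\
\hline
Quadratic, individual $\eta_i$ and $r_i$ & always converges iff there is a convex weighted potential\\
\hline
Nonlinear, individual schedules or restarts & a nondegenerate $x^\star$ is robustly asymptotically stable iff it minimizes a local weighted potential\\
\hline
\end{tabular}
\end{table}

\section{Examples}
\label{sec:ex}

\subsection{Unstable: One Player Adds Damping}
The matrix $G=\left[\begin{smallmatrix}1&1\\-2&4\end{smallmatrix}\right]$ is strongly monotone with eigenvalues $2$ and $3$, so \eqref{eq:ode} converges \cite{paek}. For $D=I$, the projector of the eigenvalue $3$ is $G-2I$, with diagonal $(-1,2)$. Hence $\beta=(r_1-2r_2)/2$. If $r_2=3$ and player~1 raises $r_1$ from $3$ to $7$, the exponent moves from $-3/2$ to $1/2$.

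\subsection{Unstable: Real Spectrum for All Step Sizes}
The Vandermonde matrix
\[
G=\begin{bmatrix}1&1&1\\1&2&4\\1&3&9\end{bmatrix}
\]
has all minors positive. So $DG$ has distinct positive eigenvalues for every positive diagonal $D$ \cite{gk}, and NAGD with damping $3/t$ converges for all step sizes. However, $G_{12}G_{23}G_{31}=4$ and $G_{21}G_{32}G_{13}=3$, so there is no weighted potential. By Theorem~\ref{thm:quad}, some choice of $\eta_i$ and $r_i$ diverges.

\subsection{Unstable: A Defect of High Order}
For an integer $m\ge2$, let $F_1=2x_1+x_2+x_2^m$ and $F_2=x_1+2x_2$. At the origin this field agrees to order $m-1$ with the gradient of a strongly convex quadratic. Its Jacobian is symmetrized by a positive diagonal matrix at every nearby point. But $G_{12}/G_{21}=1+mx_2^{m-1}$ is not constant. By Theorem~\ref{thm:local}, the origin is not robustly stable for any $\varepsilon>0$.

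\subsection{Unstable: An Ordinal Potential Game}
\label{sec:ordinal}
Let $\Phi=x_1^2+x_1x_2+x_2^2$, $J_1=e^{x_2}\Phi$, and $J_2=\Phi$. Both players rank their own moves exactly as $\Phi$ does. Here $G(0)=\nabla^2\Phi$, while $G_{12}/G_{21}=e^{x_2}(1+2x_1+x_2)$ is not constant. So the origin is not robustly stable, although it is for $J_1=J_2=\Phi$. Two games with the same better replies can thus behave differently under momentum.

\section{Conclusion}
\label{sec:concl}
In strongly connected games, the convergence of NAGD outside the weighted potential class depends on coordination between the players. Once each player controls its own damping or restarts, robust stability holds only when the classical energy argument applies. This also gives a dynamical characterization of weighted potential games.

The results are worst-case statements. The destabilizing schedules are obtained by compactness, and we do not estimate how long they take to act or how random schedules behave. Other open cases are reducible nonlinear games, vector actions with one scalar damping per player, and discrete time.

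\section*{Use of Generative AI}
This paper, including its proofs, was written by Claude, an AI system. No result relies on numerical computation.

\appendices
\section{Proof of Lemma~\ref{lem:sym}}
\label{app:sym}

\begin{proof}
Steps 1--4 apply to every matrix satisfying (P1) and (P2), irreducible or not.

\emph{Step 1: reductions.} Both properties pass to $DG$, since $p_{DG}(z)=p_G(D^{-1}z)\det D$. They also pass to the submatrix $G\setminus k$ with index $k$ deleted and, if $G_{kk}\ne0$, to the Schur complement $G/k$. Indeed, coefficientwise,
\[
p_{G\setminus k}=\lim_{z_k\to\infty}\frac{p_G}{z_k},\qquad
p_{G/k}=-\lim_{z_k\downarrow0}\frac{p_G}{G_{kk}}.
\]
Property (P1) says that the roots of $s\mapsto p(sz)$ lie in $\R_{\ge0}$ for all positive $z$. This survives the limits by Hurwitz's theorem. A zero violating (P2) is regular, so it persists under small changes of the coefficients. Hence (P2) survives too. In particular, all principal minors of $G$ are nonnegative.

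\emph{Step 2: $G_{ij}G_{ji}\ge0$.} We may assume $N=2$. If $G_{12}G_{21}<0$, then $\det G>0$, so $G$ has an eigenvalue $\lambda>0$. At the zero $(\lambda,\lambda)$ we have $\partial_1p\,\partial_2p=G_{12}G_{21}<0$, contrary to (P2).

\emph{Step 3: cycles of length three.} Let $N=3$ and put
\[
c=G_{12}G_{23}G_{31},\qquad c'=G_{21}G_{32}G_{13}.
\]
We show that $c=c'$. Let $a_k=G_{ij}G_{ji}\ge0$ for $\{i,j,k\}=\{1,2,3\}$, so that $cc'=a_1a_2a_3$. With $y_k=z_k-G_{kk}$,
\[
p=y_1y_2y_3-a_1y_1-a_2y_2-a_3y_3-c-c'.
\]
Expanding gives $y_3p=\partial_1p\,\partial_2p-\Delta(y_3)$, where
\[
\Delta(s)=a_3s^2+(c+c')s+a_1a_2.
\]
If $a_3>0$, then $\Delta(s)=(a_3s+c)(a_3s+c')/a_3$. Property (P2) is contradicted by any positive $z$ with $y_3\ne0$ and
\begin{equation}
(y_2y_3-a_1)(y_1y_3-a_2)=\Delta(y_3)<0. \label{eq:viol}
\end{equation}
By (P1), $0\le\det(DG)\le(\frac13\tr DG)^3$ for all $D$. Optimizing over $D$ gives
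\begin{equation}
0\le\det G\le G_{11}G_{22}G_{33}, \label{eq:had}
\end{equation}
where $\det G=G_{11}G_{22}G_{33}-\sum_ka_kG_{kk}+c+c'$.

Suppose $c\ne c'$. Since $cc'\ge0$, the sum $c+c'$ is nonzero.

First let $c+c'<0$. By \eqref{eq:had} some diagonal entry is positive, say $G_{11}$. There is $s>0$ with $\Delta(s)<0$: take $s$ between the roots if $a_3>0$, and $s$ large otherwise. Set $y_3=s$ and $y_1=-G_{11}/2$. The second factor in \eqref{eq:viol} is negative, so solving for $y_2$ gives $y_2>0$. Then $z$ is positive, a contradiction.

Now let $c+c'>0$. If $G_{33}=0$, the $2\times2$ minors force $a_1=a_2=0$. Then $\det G=c+c'>0$, contrary to \eqref{eq:had}. By symmetry all diagonal entries are positive, and we scale them to $1$. Relabel so that $a_1\le a_2\le a_3\le1$. The formulas are symmetric in $c$ and $c'$, so assume $c>c'\ge0$.

By \eqref{eq:had}, $\sum_ka_k\ge c+c'$, so $a_3>0$. Also $a_1<1$. Otherwise all $2\times2$ principal minors vanish, so $\det G=0$ by (P1). That gives $c+c'=2$ and $cc'=1$, hence $c=c'$. The number $m=\sqrt{cc'}/a_3=\sqrt{a_1a_2/a_3}$ therefore satisfies
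\[
a_1\le m<1,\qquad c'/a_3\le m<c/a_3.
\]
For $s$ slightly larger than $m$, we get $a_1<s<1$ and $\Delta(-s)<0$. Set $y_3=-s$, so that $z_3>0$, and solve \eqref{eq:viol} for $y_2$. As $y_1\to+\infty$, $y_2\to-a_1/s>-1$. So $z$ is positive for large $y_1$, again a contradiction.

\emph{Step 4: all cycles.} We show by induction on the length that the product of the entries along a cycle of distinct indices equals the product along the reversed cycle. By Steps 1 and 3, it suffices to treat $1\to2\to\dots\to N\to1$ with $N\ge4$ and a nonzero forward product.

Suppose $G_{ij}\ne0$ for two distinct indices that are not adjacent on the cycle. The chord $i\to j$ and the arc from $j$ to $i$ form a shorter cycle with nonzero product. By induction, $G_{ji}\ne0$. The chord $j\to i$ and the remaining arc form a second shorter cycle. Multiplying the two identities and canceling $G_{ij}G_{ji}$ proves the claim.

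Suppose there is no such chord and some $G_{kk}>0$. In $G/k$, the products along the shortened cycle and its reverse equal the original products times $-1/G_{kk}$. So induction applies.

Finally, suppose there is no chord and the diagonal is zero. Then Step~2 and the $2\times2$ minors give $G_{ij}G_{ji}=0$. So only the forward entries are nonzero, and $\det G\ne0$. But $\tr G=0$ and (P1) force $\sigma(G)=\{0\}$. This case cannot occur.

\emph{Step 5: the weights.} Let $G$ be irreducible. Every edge lies on a cycle, so Steps 2 and 4 give $G_{ij}/G_{ji}>0$ on every edge. By Step~4, the equations $w_j/w_i=G_{ij}/G_{ji}$ are consistent and have a positive solution. Then $W^{1/2}GW^{-1/2}$ is symmetric with nonnegative spectrum, so $WG\succeq0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:loop}}
\label{app:loop}

\begin{proof}
Points that have a nonzero normal are dense in $\partial K_0$: take the points of $K_0$ nearest to points just outside it. Since $\B$ is closed, it suffices to treat $y\in\partial K_0\cap\Omega^\circ$ with a normal $\nu\ne0$. Put $w_l=\nu_l/F_l(y)$. Lemma~\ref{lem:coal}(i) gives $w_l\ge0$. Define the one-form
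\[
\alpha=\sum_lw_lF_l(x)\,dx_l.
\]
Then $\alpha(y)=\nu$ and $d\alpha=\sum_{i<j}\omega_{ij}\,dx_i\wedge dx_j$.

\emph{Step 1: a path from rest to rest.} Let $b_l=-F_l(y)/2\ne0$. For small $h>0$, write $x_l=y_l+h^2b_l\xi_l$ and measure time in units of $h$. A moving player then obeys
\[
\xi_l''=2F_l(x)/F_l(y)=2+O(h^2).
\]
At $h=0$, a player that started from rest at $\xi_l=0$ has $\xi_l=\theta_l^2$ and $\xi_l'=2\theta_l$, where $\theta_l$ is the signed time for which it has moved.

Fix distinct $i,j,k$ and $s\in\R$. Starting at $(y,0)$, follow
\begin{enumerate}
\item $X_{\{k\}}$ for signed time $s$;
\item $X_{\{i,k\}}$ for time $1$;
\item $X_{\{i,j,k\}}$ backward until $\xi_i'=0$;
\item $X_{\{j,k\}}$ forward until $\xi_j'=0$;
\item $X_{\{k\}}$ until $\xi_k'=0$.
\end{enumerate}
At $h=0$ the last three stages take signed times $-1$, $1$, and $-(s+1)$. The coordinates $(\xi_i,\xi_j,\xi_k)$ then trace a closed curve $\Gamma$. Its first and last arcs lie on the $\xi_k$-axis, and its middle arcs are
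\begin{equation}
\begin{aligned}
&\bigl(\tau^2,\,0,\,(s+\tau)^2\bigr), &&\tau:0\to1,\\
&\bigl(\tau^2,\,(1-\tau)^2,\,(s+\tau)^2\bigr), &&\tau:1\to0,\\
&\bigl(0,\,(1-\tau)^2,\,(s+\tau)^2\bigr), &&\tau:0\to1.
\end{aligned}
\label{eq:arcs}
\end{equation}
We also use the two-player version, in which $k$ and stages 1 and 5 are omitted.

The rescaled equations depend in a $C^2$ way on the parameter $h^2$, and the stopping conditions are transversal because $\xi_l''=2$ at $h=0$. By the implicit function theorem, the path exists for small $h$, and each arc is within $O(h^2)$ of its limit in $C^1$. The path ends at a state $(y_h,0)$ with $y_h-y=O(h^4)$. Each stage starts in the slice $\Sigma_S$ of its coalition, so $y_h\in K_0$ by Lemma~\ref{lem:coal}.

\emph{Step 2: the work inequality.} In every stage and for every player, $F_l\,dx_l=-d(v_l^2/2)$. The path runs from rest to rest, so $\alpha$ integrates to zero along it. Close it with the segment from $y_h$ to $y$, and call the resulting loop $\Gamma_h$. By \eqref{eq:normal},
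\[
\oint_{\Gamma_h}\alpha=-\nu\cdot(y_h-y)+O(h^8)\ge-O(h^8).
\]
In the coordinates $\xi$, Taylor's formula gives $\alpha=h^2\alpha_0+h^4\alpha_1+h^6\alpha_2+o(h^6)$, where the coefficients of $\alpha_n$ are homogeneous polynomials of degree $n$. Since $\alpha_0$ is exact,
\begin{equation}
\oint_{\Gamma_h}\alpha_1+h^2\oint_{\Gamma_h}\alpha_2\ge-o(h^2). \label{eq:work}
\end{equation}

\emph{Step 3: two players.} In the two-player version, $\Gamma$ is the positively oriented boundary of
\[
T=\{\xi_i,\xi_j\ge0:\ \sqrt{\xi_i}+\sqrt{\xi_j}\le1\}.
\]
Letting $h\to0$ in \eqref{eq:work} and using Stokes' theorem gives $b_ib_j\,\omega_{ij}(y)\ge0$. Exchanging $i$ and $j$ reverses the sign. Hence
\begin{equation}
\omega_{ij}(y)=0\quad\text{for all }i,j. \label{eq:c1}
\end{equation}
So $\alpha_1$ is exact, and the first term of \eqref{eq:work} vanishes for every $h$. It follows that $\oint_\Gamma\alpha_2\ge0$ in both versions of the loop.

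The moments $\int_T\xi_i$ and $\int_T\xi_j$ are equal and positive. Stokes' theorem therefore gives $b_ib_j(b_i\partial_i+b_j\partial_j)\omega_{ij}(y)\ge0$. Exchanging $i$ and $j$ again,
\begin{equation}
(b_i\partial_i+b_j\partial_j)\,\omega_{ij}(y)=0. \label{eq:c2}
\end{equation}

\emph{Step 4: three players.} Consider the monomials $\xi_l\xi_m\,d\xi_n$ of $\alpha_2$ on the three-player loop. Those containing an index other than $i,j,k$ vanish. By \eqref{eq:arcs}, setting $\xi_i=0$ or $\xi_j=0$ collapses $\Gamma$ to one arc traversed in both directions, together with a closed path on the $\xi_k$-axis. So monomials that omit $i$ or $j$ integrate to zero.

The remaining monomials are nonzero only on the second arc of \eqref{eq:arcs}. Those that omit $k$ contribute a constant independent of $s$. The rest are
\[
c_i\,\xi_j\xi_k\,d\xi_i+c_j\,\xi_i\xi_k\,d\xi_j+c_k\,\xi_i\xi_j\,d\xi_k,
\]
where $c_i=b_ib_jb_kw_i\partial_kG_{ij}(y)$ and $c_j=b_ib_jb_kw_j\partial_kG_{ji}(y)$. On that arc, $\xi_k=s^2+O(s)$ and $d\xi_k=O(s)\,d\tau$ as $s\to\infty$, while $\int\xi_i\,d\xi_j=-\int\xi_j\,d\xi_i=\frac16$. Therefore
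\[
0\le\oint_\Gamma\alpha_2=\frac{s^2}6\,b_ib_jb_k\,\partial_k\omega_{ij}(y)+O(s).
\]
The inequality holds for each fixed $s$, so the leading coefficient is nonnegative. Exchanging $i$ and $j$ once more,
\begin{equation}
\partial_k\omega_{ij}(y)=0\quad\text{for }k\ne i,j. \label{eq:c3}
\end{equation}
For $N=2$ this step is not needed.

Since $F(y)=-2b$, equations \eqref{eq:c2} and \eqref{eq:c3} give $F(y)\cdot\nabla\omega_{ij}(y)=0$. Together with \eqref{eq:c1}, this shows that $y$ is balanced.
\end{proof}

\end{document}
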